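# The query complexity of distribution testing with garbage of bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a tester can gain from a bound on the garbage dimension of a preparation unitary. Let $Q_M$ be the bounded-error query complexity of a decision problem about a distribution when the garbage has dimension $M$, and let $Q_\infty$ be its complexity with arbitrary garbage. Forward, inverse, and controlled queries are allowed; complex-conjugate queries are not. We prove that every such problem satisfies $Q_\infty=O(Q_M+Q_M^{4/3}M^{-1/3})$. In particular, arbitrary garbage costs at most the $4/3$ power of the cost of one unknown phase per label. For every $M$, this relation is optimal up to logarithmic factors. The extremal problem is uniformity testing in the maximum norm. For $d\ge2$ labels and relative accuracy $0<\varepsilon\le1/2$, it has $Q_\infty=\Theta(d/\varepsilon)$, while $Q_M$ equals $\min\{d/\varepsilon,\ d^{3/4}(\varepsilon^{-1}+\sqrt{M/\varepsilon})\}$ up to a factor $O(\log(d/\varepsilon))$. Both results concern the negative Fourier modes of the garbage. The simulation compensates for these modes with a Poisson supply of samples, and the tester uses them to expose labels of low probability.

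## 1 Introduction

A coherent sampler outputs a label together with a garbage state. The garbage does not affect the sampled distribution, but it limits interference between computations that use different labels. Query lower bounds often make the garbage space very large. We ask whether its size matters: is an unknown phase on each label already as obstructive as arbitrary garbage?

The purified access model was developed for distribution testing by Gilyén and Li [7]. Belovs [4] compared it with the model that prepares $\sum_i\sqrt{p_i}|i\rangle$, with no garbage and no unknown phases. That model is much stronger, since it solves the collision problem with $O(1)$ queries. Unknown phases remove most of this advantage. Classical samples can be symmetrized into copies of a randomly phased state, and Tang, Wright, and Zhandry [11] simulate $T$ preparation queries with $O(T^2)$ copies. The gap between phases and arbitrary garbage is therefore at most quadratic. We know of no earlier improvement of this bound, and of no problem previously shown to have a gap.

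For uniformity testing in total variation, Luo, Wang, and Li [9] and Canonne, Kothari, and O'Donnell [6] obtained $O(\min\{d^{1/3}\varepsilon^{-4/3},\sqrt d/\varepsilon\})$ queries. A recent paper [12] proves the matching lower bound. It spreads each label over $M$ independently phased coordinates and takes $M$ cubic in its degree cutoff, so that transitions involving negative Fourier indices become negligible. Goldin's optimality result for tomography with forward preparation queries [8] also assumes a large purifying register.

We show that these transitions can be used by an algorithm, and we determine their largest possible effect. Deciding whether some label has half or less of its uniform probability takes $\Theta(d)$ queries with arbitrary garbage, but only $O(d^{3/4}\log d)$ with phases, given that the distribution is otherwise promised to be exactly uniform in the null case. No decision problem has a larger polynomial gap.

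The central difficulty is that a query can multiply an amplitude by the inverse of an unknown phase. With general garbage, the analogous operation would remove a copy of a garbage state that was never created. Our simulation supplies such copies by Poisson sampling and pays separately for the coordinates on which the supply runs out. Our tester goes in the opposite direction. Positive powers of the amplitudes favor heavy labels and negative powers favor light ones, so a record containing both detects either kind of deviation.

We work with Belovs's adversary program for state-generating oracles [4] and the catalytic conversion of Belovs and Yolcu [5]. The phased oracles and the posterior calculation in Section 5 adapt [12]. The tester balances a stored sample against a search, as in learning-graph algorithms for $k$-distinctness [3]. Negative powers appear, for a different purpose, in the Laurent polynomial method [1]. The exponents $1$ and $3/4$ also occur for surjectivity, as its query complexity [2] and its approximate degree [10]; we do not use those results.

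### 1.1 The model and the main results

A *testing problem* consists of two disjoint nonempty sets of distributions on $[d]$, called null and alternative. Put $\mathcal H=\mathbb C^d\otimes\mathbb C^M$ and $\mathcal H'=\operatorname{span}\{|\perp\rangle\}\oplus\mathcal H$. An oracle for $p$ with *garbage dimension* $M$ is a unitary $U$ on $\mathcal H'$ such that

$$U|\perp\rangle=x=\sum_{i=1}^d|i\rangle x_i,\qquad x_i=\sqrt{p_i}\,\psi_i,\qquad \psi_i\in\mathbb C^M,\quad\|\psi_i\|=1. \tag{1}$$

The states $\psi_i$ and the rest of $U$ are unknown. When $M=1$, each $\psi_i$ is a phase. An algorithm may call $U$, $U^\dagger$, and their controlled versions, and all other computation is free. Let $Q_M$ be the least worst-case number of calls that decides the problem with probability at least $0.99$ on every such oracle. It is nondecreasing in $M$, and we set $Q_\infty=\sup_M Q_M$. All implied constants are absolute.

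**Theorem 1.** *For every testing problem and every $M\ge1$,*

$$Q_\infty=O\big(Q_M+Q_M^{4/3}M^{-1/3}\big). \tag{2}$$

*If every promised distribution satisfies $1/(2d)\le p_i\le2/d$ for all $i$, then also*

$$Q_\infty=O\Big(Q_M+\frac{Q_M^2}{M\sqrt d}\Big)\qquad\text{and}\qquad Q_\infty=O(d^{1/4}Q_1). \tag{3}$$

Thus every lower bound $L$ for a testing problem with arbitrary garbage gives $\Omega(L^{3/4})$ for phases. It gives $\Omega(L)$ as soon as $M\ge L$.

Write $u_d$ for the uniform distribution.

**Theorem 2.** *Let $d\ge2$, $M\ge1$, and $0<\varepsilon\le1/2$. The problem of distinguishing*

$$p=u_d\qquad\text{from}\qquad\max_i|dp_i-1|\ge\varepsilon$$

*has $Q_\infty=\Theta(d/\varepsilon)$. With $H=d^{3/4}(\varepsilon^{-1}+\sqrt{M/\varepsilon})$,*

$$Q_M=\Omega\big(\min\{d/\varepsilon,H\}\big),\qquad Q_M=O\big(\min\{d/\varepsilon,\ H\log(d/\varepsilon)\}\big).$$

At constant accuracy, and ignoring the logarithm, the complexity starts at $d^{3/4}$ and grows as $\sqrt M$ until $M=\sqrt d$. At $\varepsilon=1/(2M)$, we have $Q_\infty=\Theta(dM)$ and $Q_M=O(d^{3/4}M\log(dM))$. Hence (2) is optimal up to logarithmic factors for every $M$. We do not know whether the logarithm in Theorem 2 is necessary, and we make no claim about gate complexity.

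## 2 The adversary identity in Fourier form

Inner products are conjugate-linear in the first argument. For a state $x$ as in (1), define

$$s_x=|\perp\rangle+x,\qquad U_x=|s_x\rangle\langle s_x|-I.$$

This Hermitian unitary is a valid oracle. Conversely, two controlled calls to any unitary preparing $x$ implement it, since one call prepares $s_x/\sqrt2$ using a flag qubit.

A *kernel* is a function of a null state $x$ and an alternative state $y$. For a Hilbert-space-valued function $F$, write $\|F\|$ for the supremum of its norm. Define

$$\|E\|_\gamma=\inf\{\|F\|\|G\|:\ E=\langle F(x),G(y)\rangle\}.$$

Let $\|J\|_\Delta$ be the infimum of $\|A\|\|B\|+\|C\|\|D\|$ over representations

$$J=\langle A(x),(x-y)\otimes B(y)\rangle+\langle(x-y)\otimes C(x),D(y)\rangle. \tag{4}$$

Rescaling and taking direct sums shows that both norms are countably subadditive. Tensor products give $\|EE'\|_\gamma\le\|E\|_\gamma\|E'\|_\gamma$ and $\|JE\|_\Delta\le\|J\|_\Delta\|E\|_\gamma$.

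The next lemma is a form of [4, Theorem 2]. We include the proof because our input families are infinite and we need an error term.

**Lemma 1.** *Fix a testing problem and a garbage dimension $M$.*

*(a) A $T$-query algorithm gives an identity $1=J+\langle F(x),G(y)\rangle$, with $J$ as in (4), such that*

$$\|A\|\|B\|+\|C\|\|D\|\le3T,\qquad\|F\|\|G\|\le1/5.$$

*All six functions are polynomials in the coordinates of their argument and their conjugates.*

*(b) If $1=J+E$ and $\|E\|_\gamma\le3/4$, then $Q_M=O(\|J\|_\Delta)$.*

*Proof.* For (a), purify the algorithm and run it on $U_x$ and $U_y$. A query on states $\Psi,\Psi'$ decreases their inner product by $\langle U_x\Psi,(U_x-U_y)\Psi'\rangle$; the inactive block of a controlled query contributes zero. Since

$$U_x-U_y=|x-y\rangle\langle s_y|+|s_x\rangle\langle x-y|,$$

this has the form (4) with cost at most $2\sqrt2$. Sum over the queries. Split the final inner product according to acceptance and rejection. Each part has one factor of norm at most $1/10$ and one of norm at most $1$, which proves (a).

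For (b), write $1=J\sum_{k\ge0}E^k$. This gives a representation (4) of the constant $1$ with cost at most $S=5\|J\|_\Delta$. After rescaling, the vectors

$$u_x=A(x)\oplus(|\perp\rangle\otimes C(x)),\qquad v_y=(|\perp\rangle\otimes B(y))\oplus D(y)$$

have squared norm at most $S$. Because $(U_x-U_y)|\perp\rangle=x-y$, they satisfy $\langle u_x,(U_x-U_y)v_y\rangle=1$, with the oracles acting on the first tensor factor.

Set $w_x=u_x\oplus U_xu_x$ and $w_y=(-U_yv_y)\oplus v_y$. Let $R$ apply the input reflection to both summands and then exchange them. On the respective inputs, $Rw_x=w_x$ and $Rw_y=-w_y$. Moreover, $\langle w_x,w_y\rangle=1$, so every $1\oplus w_x$ is orthogonal to every $1\oplus(-w_y)$. The reflection $V$ about the closed span of the former vectors is independent of the input. On each promised input,

$$V(1\oplus Rw)=(\pm1)\oplus w,$$

where the sign is the answer.

Take $N$ scalar slots, and apply this operation to each slot in turn with the same second summand. It maps $N^{-1/2}((1,\dots,1)\oplus w)$ to $N^{-1/2}(\pm(1,\dots,1)\oplus w)$. If we start without $w$, the final state is within $2\sqrt{2S/N}$ of plus or minus the initial state. A Hadamard test therefore succeeds with $N=O(S)$. The states reached on all inputs form a compact set, so the workspace can be made finite-dimensional with arbitrarily small additional error. $\square$

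We now restrict the identity in (a) to the phased states of [12]. Let $\mathcal J=[d]\times[M]$. For a null distribution $p$, an alternative $q$, and $a=(i,j)\in\mathcal J$, write $\nu_a=p_i/M$ and $\nu'_a=q_i/M$. Substitute

$$x=\sum_a\sqrt{\nu_a}e^{\mathrm i\theta_a}|a\rangle,\qquad y=\sum_a\sqrt{\nu'_a}e^{\mathrm i\theta'_a}|a\rangle.$$

Each of the six functions has a finite Fourier series, indexed by $n\in\mathbb Z^{\mathcal J}$. Write $A_{a,n}$ and $D_{a,n}$ for the coefficients of the $|a\rangle$-components of $A$ and $D$, and $B_n,C_n,F_n,G_n$ for the other coefficients. Those of $A,C,F$ depend only on $p$, and those of $B,D,G$ depend only on $q$. Parseval's identity gives $\sum_{a,n}\|A_{a,n}\|^2\le\|A\|^2$, and likewise for the other functions.

Multiply the identity by $\omega_ne^{\mathrm in\cdot(\theta-\theta')}$, average over both phase vectors, and sum over $n$. For arbitrary scalars $\omega_n$, with $e_a$ denoting a coordinate vector, we obtain

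$$\begin{aligned}
\omega_0={}&\sum_n\omega_n\langle F_n,G_n\rangle\\
&+\sum_{n,a}\langle A_{a,n+e_a},B_n\rangle\big(\sqrt{\nu_a}\,\omega_n-\sqrt{\nu'_a}\,\omega_{n+e_a}\big)\\
&+\sum_{n,a}\langle C_n,D_{a,n+e_a}\rangle\big(\sqrt{\nu_a}\,\omega_{n+e_a}-\sqrt{\nu'_a}\,\omega_n\big).
\end{aligned}\tag{5}$$

Different choices of $\omega_n$ will give the simulation and the lower bound.

## 3 Removing the bound on the garbage dimension

Fix $\lambda\ge0$. Given $p$, let the coordinates of $m\in\mathbb Z_{\ge0}^{\mathcal J}$ be independent Poisson variables with means $\lambda\nu_a$. Define

$$\kappa_n(p)=\sum_a\mathbb P[n_a+m_a<0].$$

This is the expected number of coordinates on which the supply $m$ fails to cover the Fourier index $n$.

**Lemma 2.** *Let $T=Q_M<\infty$. Suppose that there are $K\ge0$ and numbers $\chi_n(p)\in[0,1]$ such that, for every $n$ and every promised $p$,*

$$\chi_0(p)=1,\qquad \chi_n(p)>0\ \Longrightarrow\ \kappa_n(p)\le K,$$

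$$\sum_a\nu_a\big(\chi_{n+e_a}(p)-\chi_n(p)\big)^2\le(12T)^{-2}. \tag{6}$$

*Then $Q_\infty=O(\lambda+T+T\sqrt{K/M})$.*

*Proof.* Let $x,y$ now have any common garbage dimension, with distributions $p,q$ and unit garbage states $\psi_i,\psi'_i$. The coefficients in (5) still come from the algorithm for dimension $M$. For $k\in\mathbb Z^{\mathcal J}$, put

$$\psi^k=\bigotimes_{(i,j)\in\mathcal J}\psi_i^{\otimes|k_{ij}|}.$$

Let $r_m(p)$ be the square root of the probability of $m$, and define

$$\Phi_n(x)=\bigoplus_m r_m(p)\psi^{n+m},\qquad\Omega_n=\langle\Phi_n(x),\Phi_n(y)\rangle.$$

Each $\Phi_n(x)$ is a unit vector. We apply (5) with $\omega_n=\chi_n(p)\chi_n(q)\Omega_n$.

*The endpoint terms.* Write $g=\langle x,y\rangle$. The Poisson generating function gives $\omega_0=e^{-\lambda(1-g)}$, so

$$1-\omega_0=\lambda\langle x,x-y\rangle\int_0^1e^{-s\lambda(1-g)}\,ds.$$

The integral is a power series in $g$ with nonnegative coefficients summing to one. Hence $\|1-\omega_0\|_\Delta\le\lambda$. Tensoring $F_n$ and $G_n$ with $\chi_n\Phi_n$ shows that the first sum in (5) has $\gamma$-norm at most $1/5$.

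*The cutoff terms.* Consider the second sum. Write $n^+=n+e_a$ and $\partial_a\chi_n=\chi_{n^+}-\chi_n$. Its scalar factor equals

$$\begin{aligned}
&\chi_{n^+}(p)\chi_n(q)\big(\sqrt{\nu_a}\,\Omega_n-\sqrt{\nu'_a}\,\Omega_{n^+}\big)\\
&\quad-\sqrt{\nu_a}\,\partial_a\chi_n(p)\,\chi_n(q)\,\Omega_n\\
&\quad-\sqrt{\nu'_a}\,\chi_{n^+}(p)\,\partial_a\chi_n(q)\,\Omega_{n^+}.
\end{aligned}\tag{7}$$

The contribution of the second line is, up to sign, the inner product of

$$\bigoplus_n\Big(\sum_a\sqrt{\nu_a}\,\partial_a\chi_n(p)A_{a,n^+}\Big)\otimes\Phi_n(x)\quad\text{and}\quad\bigoplus_n\chi_n(q)B_n\otimes\Phi_n(y).$$

For the third line, use

$$\bigoplus_{n,a}\chi_{n^+}(p)A_{a,n^+}\otimes\Phi_{n^+}(x)\quad\text{and}\quad\bigoplus_{n,a}\sqrt{\nu'_a}\,\partial_a\chi_n(q)B_n\otimes\Phi_{n^+}(y).$$

By (6) and Cauchy–Schwarz, each contribution has $\gamma$-norm at most $\|A\|\|B\|/(12T)$.

*The query terms.* Expand the first line of (7) over $m$, and write $k=n+m$ and $a=(i,j)$. Direct calculation gives

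$$\sqrt{\nu_a}\langle\psi^k,\psi'^k\rangle-\sqrt{\nu'_a}\langle\psi^{k+e_a},\psi'^{k+e_a}\rangle
=\frac1{\sqrt M}\begin{cases}
\langle\psi_i,x_i-y_i\rangle\langle\psi^k,\psi'^k\rangle,&k_a\ge0,\\
\langle x_i-y_i,\psi'_i\rangle\langle\psi^{k+e_a},\psi'^{k+e_a}\rangle,&k_a<0.
\end{cases}$$

The terms with $k_a\ge0$ sum to $\langle\widetilde A(x),(x-y)\otimes\widetilde B(y)\rangle$, where

$$\begin{aligned}
\widetilde A(x)&=\bigoplus_{n,m}\frac{r_m(p)}{\sqrt M}\sum_{a:\,k_a\ge0}\chi_{n^+}(p)\,|i\rangle\psi_i\otimes A_{a,n^+}\otimes\psi^k,\\
\widetilde B(y)&=\bigoplus_{n,m}r_m(q)\chi_n(q)\,B_n\otimes\psi'^k.
\end{aligned}$$

Different labels $i$ are orthogonal. Cauchy–Schwarz over the at most $M$ values of $j$ gives $\|\widetilde A\|\le\|A\|$, and clearly $\|\widetilde B\|\le\|B\|$.

The terms with $k_a<0$ sum to $\langle(x-y)\otimes\widetilde C(x),\widetilde D(y)\rangle$, where

$$\begin{aligned}
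\widetilde C(x)&=\bigoplus_{n,m,a:\,k_a<0}r_m(p)\chi_{n^+}(p)\,A_{a,n^+}\otimes\psi^{k+e_a},\\
\widetilde D(y)&=\bigoplus_{n,m,a:\,k_a<0}\frac{r_m(q)\chi_n(q)}{\sqrt M}\,|i\rangle\psi'_i\otimes B_n\otimes\psi'^{k+e_a}.
\end{aligned}$$

Here $\|\widetilde C\|\le\|A\|$ and

$$\|\widetilde D(y)\|^2=\frac1M\sum_n\chi_n(q)^2\kappa_n(q)\|B_n\|^2\le\frac KM\|B\|^2.$$

The third sum in (5) has the form of the second after conjugating, changing sign, and exchanging $x$ with $y$. The same estimates apply with $\|C\|\|D\|$ in place of $\|A\|\|B\|$. Altogether $1=J+E$, with

$$\|J\|_\Delta\le\lambda+3T(1+\sqrt{K/M}),\qquad\|E\|_\gamma\le\frac15+\frac{2\cdot3T}{12T}<\frac34.$$

These bounds do not depend on the garbage dimension of $x$ and $y$. Lemma 1(b) finishes the proof. $\square$

*Proof of Theorem 1.* Assume $T=Q_M$ is finite. If $Z$ is Poisson with mean $\mu$, then for every integer $j\ge0$,

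$$\mu\,\mathbb P[Z=j]=\mathbb E\big[(\mu-Z)\mathbf 1_{Z\le j}\big]\le\sqrt{\mu\,\mathbb P[Z\le j]}. \tag{8}$$

Put $\delta_a=\mathbb P[m_a=-n_a-1]$ and $f_a=\mathbb P[m_a\le-n_a-1]$. Then $\kappa_n=\sum_af_a$ and $\kappa_{n+e_a}=\kappa_n-\delta_a$. For $\lambda>0$, inequality (8) gives

$$\nu_a\delta_a^2\le\tau f_a \tag{9}$$

with $\tau=1/\lambda$. Choose $\chi_n=(1-\sqrt{\kappa_n/K})_+$. If $\kappa_n=0$, all its forward differences vanish. Otherwise $|\partial_a\chi_n|\le\delta_a/\sqrt{\kappa_nK}$. The left side of (6) is therefore at most $\tau/K$. Taking $K=144T^2\tau$ in Lemma 2 yields

$$Q_\infty=O\big(\lambda+T+T^2\sqrt{\tau/M}\big). \tag{10}$$

The choice $\lambda=T^{4/3}M^{-1/3}$ proves (2).

Suppose now that $1/(2d)\le p_i\le2/d$. Since $\delta_a^2\le f_a$, inequality (9) also holds with $\lambda=0$ and $\tau=2/(dM)$. Then (10) gives the first bound in (3).

For the second, let $M=1$ and $n_a^-=\max\{-n_a,0\}$, and use $\chi_n=(1-\|n^-\|_2/R)_+$. When $n^-\ne0$, increasing $n_a$ by one decreases $\|n^-\|_2$ by at most $2n_a^-/\|n^-\|_2$. The left side of (6) is thus at most $8/(dR^2)$, and we may take $R=12T\sqrt{8/d}$. For $\mu>0$ and an integer $s\ge1$,

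$$\mathbb P[Z<s]\le\mathbb E\frac{s(s+1)}{(Z+1)(Z+2)}\le\frac{2s^2}{\mu^2}.$$

Every Poisson mean is at least $\lambda/(2d)$, so $\chi_n>0$ implies $\kappa_n\le8d^2R^2/\lambda^2=O(dT^2/\lambda^2)$. Lemma 2 gives $Q_\infty=O(\lambda+T+T^2\sqrt d/\lambda)$. Set $\lambda=d^{1/4}T$. $\square$

## 4 A tester using positive and negative powers

We use one symmetrization identity twice. Let $S_l$ project onto the symmetric subspace of $\mathcal K^{\otimes l}$. For $\xi\in\mathcal V\otimes\mathcal K$ and $v\in\mathcal K$,

$$\big\|(I\otimes S_l)(\xi\otimes v^{\otimes(l-1)})\big\|^2
=\frac1l\|\xi\|^2\|v\|^{2l-2}+\frac{l-1}l\|(I\otimes\langle v|)\xi\|^2\|v\|^{2l-4}. \tag{11}$$

The last term is absent for $l=1$. To verify (11), expand $S_l$ as an average of permutations and separate those that fix the first factor.

Fix an integer $r\ge1$. For a unit vector $X\in\mathbb C^M$, define the unit vector

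$$\varphi(X)=\frac1{\sqrt{2r+1}}\Big(\bigoplus_{j=0}^rX^{\otimes j}\oplus\bigoplus_{j=1}^r\overline X^{\otimes j}\Big).$$

We call its summands levels $j$ and $-j$, respectively. Conjugation occurs only in the solution of the adversary program; the resulting algorithm makes no conjugate queries.

**Lemma 3.** *For every $Y\in\mathbb C^M$, with $\rho=\|Y\|^2$, there are vectors $\varphi'(Y)$ and $h(Y)$ such that, for every unit $X$,*

$$1-\langle\varphi(X),\varphi'(Y)\rangle=\langle(X-Y)\otimes\varphi(X),h(Y)\rangle. \tag{12}$$

*They satisfy*

$$\|\varphi'(Y)\|^2=\frac{2r+1}{\sum_{j=-r}^r\rho^j}\le1,\qquad
\|h(Y)\|^2\le L^2:=(2r+1)\big(2r+M(1+\ln r)\big),$$

*where the first fraction is zero for $\rho=0$.*

*Proof.* For $\rho>0$, let $\pi_j$ be the distribution on $\{-r,\dots,r\}$ proportional to $\rho^j$. For $\rho=0$, use the point mass at $-r$ and omit terms with zero coefficient. Define

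$$\varphi'(Y)=\sqrt{2r+1}\Big(\bigoplus_{j=0}^r\pi_j(Y/\rho)^{\otimes j}\oplus\bigoplus_{j=1}^r\pi_{-j}\overline Y^{\otimes j}\Big).$$

Its squared norm is $(2r+1)\sum_j\pi_j^2\rho^{-j}$, which is the stated fraction. The bound by one follows from $\rho^j+\rho^{-j}\ge2$.

Set $t=\langle X,Y\rangle$, $\Pi_l^+=\sum_{j\ge l}\pi_j$, and $\Pi_l^-=\sum_{j\le-l}\pi_j$. Telescoping expresses the left side of (12) as

$$\sum_{l=1}^r\Pi_l^+(t/\rho)^{l-1}(1-t/\rho)+\sum_{l=1}^r\Pi_l^-\,\bar t^{\,l-1}(1-\bar t).$$

Let $|b\rangle$ run over the standard basis of $\mathbb C^M$, and put

$$h_l^+=-(Y/\rho)^{\otimes l},\qquad
h_l^-=\sum_{b=1}^M|b\rangle\otimes S_l\big(|b\rangle\otimes\overline Y^{\otimes(l-1)}\big).$$

Using $\langle X-Y,Y\rangle=t-\rho$ and $\langle X-Y,X\rangle=1-\bar t$, we find

$$\begin{aligned}
\langle(X-Y)\otimes X^{\otimes(l-1)},h_l^+\rangle&=(t/\rho)^{l-1}(1-t/\rho),\\
\langle(X-Y)\otimes\overline X^{\otimes l},h_l^-\rangle&=\bar t^{\,l-1}(1-\bar t).
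\end{aligned}$$

Thus (12) holds if $h(Y)$ has component $\sqrt{2r+1}\,\Pi_l^+h_l^+$ at level $l-1$ and $\sqrt{2r+1}\,\Pi_l^-h_l^-$ at level $-l$.

We have $\|h_l^+\|^2=\rho^{-l}$, and (11) gives $\|h_l^-\|^2=\rho^{l-1}(M+l-1)/l$. The geometric weights satisfy $\Pi_l^\pm\le\min\{1,\rho^{\pm l}\}$. Consequently,

$$\|\Pi_l^+h_l^+\|^2\le1,\qquad\|\Pi_l^-h_l^-\|^2\le1+M/l.$$

Summing over the distinct levels proves the bound on $h(Y)$. $\square$

**Lemma 4.** *For the problem in Theorem 2, $Q_M=O(H\log(d/\varepsilon))$.*

*Proof.* Choose $r=O(\varepsilon^{-1}\log(d/\varepsilon))$ so that $(1+\varepsilon)^r\ge4d^2(2r+1)$. Then

$$L=O\big((\varepsilon^{-1}+\sqrt{M/\varepsilon})\log(d/\varepsilon)\big).$$

For a null state $x$ and an alternative $y$, put $X_i=\sqrt d\,x_i$ and $Y_i=\sqrt d\,y_i$. Every $X_i$ is a unit vector. Choose a label $i_*=i_*(y)$ with $|\|Y_{i_*}\|^2-1|\ge\varepsilon$. Lemma 3 gives $\|\varphi'(Y_{i_*})\|^2\le1/(4d^2)$.

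Let $k=\lceil\sqrt d\rceil$, so $2\le k\le d$, and define probability weights

$$c_i=\frac{1-1/k}{d}+\frac1k\mathbf 1_{i=i_*}.$$

They satisfy $\sum_ic_i^2\le2/d$ and $c_{i_*}\le2/\sqrt d$. Set

$$v(x)=\frac1{\sqrt d}\bigoplus_i\varphi(X_i),\qquad
v'(y)=\sqrt d\bigoplus_ic_i\varphi'(Y_i),\qquad g=\langle v(x),v'(y)\rangle.$$

Then $\|v(x)\|=1$ and

$$\|v'(y)\|^2\le(1-1/k)^2+\frac1{4d}\le1-\frac1k.$$

It follows that $\|g^k\|_\gamma\le e^{-1/2}<3/4$.

It remains to bound $\|1-g^k\|_\Delta$. Let $\xi(y)$ have component $dc_i\,h(Y_i)$ where both label indices equal $i$, and zero where they differ. Averaging (12) with the weights $c_i$ gives

$$1-g=\langle(x-y)\otimes v(x),\xi(y)\rangle.$$

The two norms entering (11) satisfy

$$\|\xi\|^2\le d^2L^2\sum_ic_i^2\le2dL^2,$$

$$\|(I\otimes\langle v'|)\xi\|^2\le d^3L^2\sum_ic_i^4\|\varphi'(Y_i)\|^2\le(1+4/d)L^2\le3L^2.$$

Since $v(x)^{\otimes l}$ is symmetric,

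$$g^{l-1}(1-g)=\big\langle(x-y)\otimes v(x)^{\otimes l},\ (I\otimes S_l)(\xi\otimes v'^{\otimes(l-1)})\big\rangle.$$

For $l\le k$, (11) bounds the squared norm of the second vector by $L^2(2d/l+3)\le5dL^2/l$. Hence

$$\|1-g^k\|_\Delta\le\sum_{l=1}^kL\sqrt{5d/l}\le2L\sqrt{5dk}=O(d^{3/4}L).$$

Apply Lemma 1(b) to $1=(1-g^k)+g^k$. $\square$

## 5 Completing the bounds for uniformity testing

With large garbage, a single light label is hard to detect. Positive Fourier degree at a label can only reduce its weight relative to the other candidates, so the posterior remains spread out.

For $\sigma\in[d]$, define

$$p_i^\sigma=\frac1d+\beta\Big(\frac1d-\mathbf 1_{i=\sigma}\Big),\qquad\beta=\frac\varepsilon{d-1}.$$

Then $p_\sigma^\sigma=(1-\varepsilon)/d$, and all probabilities lie in $[1/(2d),2/d]$.

**Lemma 5.** *Let $d\ge2$ and $0<\varepsilon\le1/2$. If $M\ge(d/\varepsilon)^2$, distinguishing $u_d$ from $\{p^\sigma:\sigma\in[d]\}$ requires at least $d/(60\varepsilon)$ queries.*

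*Proof.* Put $\Lambda=d/\varepsilon$. For $k\in\mathbb Z_{\ge0}^d$, write $|k|=\sum_ik_i$, and define the posterior

$$\pi_k(\sigma)\ \propto\ \prod_i(p_i^\sigma)^{k_i}\ \propto\ \vartheta^{k_\sigma},\qquad\vartheta=\frac{1-\varepsilon}{1+\beta}.$$

We have $\vartheta^{1/\varepsilon}\ge((1-\varepsilon)/(1+\varepsilon))^{1/\varepsilon}\ge1/9$. For $|k|\le\Lambda$, Jensen's inequality gives

$$\max_\sigma\pi_k(\sigma)\le\frac1{d\vartheta^{|k|/d}}\le\frac9d. \tag{13}$$

Let $w_k=\sqrt{\pi_k}\in\mathbb R^d$. For $n\ge0$, set $k_i=\sum_jn_{ij}$ and $\omega_n=(\Lambda-|k|)_+w_k$. If $n$ has a negative coordinate, set $\omega_n=0$.

Suppose a $T$-query tester exists. Apply (5) with $p=u_d$, $q=p^\sigma$, and scalars $\omega_n(\sigma)$. Multiply by $d^{-1/2}$ and sum over $\sigma$. The left side becomes $\Lambda$.

Let $P_i$ be the diagonal matrix with entries $p_i^\sigma$. Let $W_n$ and $W'_n$ be the matrices whose rows, indexed by $a=(i,j)$, are respectively

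$$M^{-1/2}\big(\omega_n/\sqrt d-\sqrt{P_i}\,\omega_{n+e_a}\big),\qquad
M^{-1/2}\big(\omega_{n+e_a}/\sqrt d-\sqrt{P_i}\,\omega_n\big).$$

The coefficients of $A,C,F$ do not depend on $\sigma$. Cauchy–Schwarz and Parseval therefore give

$$\Lambda\le\Lambda/5+\|A\|\|B\|\sup_n\|W_n\|_{\rm op}+\|C\|\|D\|\sup_n\|W'_n\|_{\rm F}, \tag{14}$$

where the last norm is the Frobenius norm.

If $n$ has a negative coordinate, each matrix has at most one nonzero row, of norm at most $\Lambda/\sqrt M\le1$. If $n\ge0$ and $|k|\ge\Lambda$, both vanish. In the remaining case, the $M$ rows for each label are identical, so we may replace them by one row without the factor $M^{-1/2}$.

Write $\pi=\pi_k$, $\alpha=\Lambda-|k|$, and $\alpha'=(\alpha-1)_+$. Define

$$b_i^2=\mathbb E_{\sigma\sim\pi}\,p_i^\sigma=\frac1d+\beta\Big(\frac1d-\pi(i)\Big)\ge\frac1{2d}.$$

Then $\sqrt{P_i}\,w_k=b_iw_{k+e_i}$. By (13),

$$\Lambda^2\sum_i(b_i-d^{-1/2})^2\le\Lambda^2d\beta^2\max_i\pi(i)\le\frac{9d^2}{(d-1)^2}\le36. \tag{15}$$

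The rows of $W'_n$ are $(\alpha'/\sqrt d-\alpha b_i)w_{k+e_i}$. Since $|\alpha-\alpha'|\le1$, this gives $\|W'_n\|_{\rm F}\le7$.

The rows of $W_n$ are

$$(\alpha/\sqrt d-\alpha'b_i)w_k-\frac{\alpha'}{b_i}(P_i-b_i^2)w_k.$$

The first terms again form a matrix of norm at most $7$. For $\zeta\in\mathbb C^d$, let $\zeta^\perp$ be its projection orthogonal to $w_k$. Then

$$\langle(P_i-b_i^2)w_k,\zeta\rangle=-\beta\sqrt{\pi(i)}\,\zeta_i^\perp.$$

The second terms thus form a matrix of squared operator norm at most $2d\Lambda^2\beta^2\max_i\pi(i)\le72$. Hence $\|W_n\|_{\rm op}\le16$. Substitution in (14) gives $4\Lambda/5\le48T$, as claimed. $\square$

*Proof of Theorem 2.* For an alternative $y$ with distribution $q$, choose $i_*$ with $|1/d-q_{i_*}|\ge\varepsilon/d$. As in [4, Section 4.2], use the identity

$$1=\frac{\langle x_{i_*},x_{i_*}-y_{i_*}\rangle+\langle x_{i_*}-y_{i_*},y_{i_*}\rangle}{1/d-q_{i_*}}.$$

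It has the form (4) with

$$A(x)=\sum_i|i\rangle x_i\otimes|i\rangle,\qquad B(y)=\frac{|i_*\rangle}{1/d-q_{i_*}},\qquad C(x)=1,\qquad D(y)=\frac{|i_*\rangle y_{i_*}}{1/d-q_{i_*}}.$$

Its cost is at most $2d/\varepsilon$ in every garbage dimension. Together with Lemma 5, this proves $Q_\infty=\Theta(d/\varepsilon)$. Lemma 4 supplies the other upper bound on $Q_M$.

For the lower bound on $Q_M$, restrict the alternatives to the distributions $p^\sigma$. This subproblem has $Q_\infty=\Omega(d/\varepsilon)$ and satisfies the additional hypothesis of Theorem 1. The two bounds in (3) imply

$$Q_M=\Omega\Big(\min\big\{d/\varepsilon,\ d^{3/4}\sqrt{M/\varepsilon}\big\}\Big),\qquad
Q_M\ge Q_1=\Omega(d^{3/4}/\varepsilon).$$

The larger of these is $\Omega(\min\{d/\varepsilon,H\})$, which completes the proof. $\square$

## References

[1] Scott Aaronson, Robin Kothari, William Kretschmer, and Justin Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. In *35th Computational Complexity Conference (CCC 2020)*, 2020.

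[2] Paul Beame and Widad Machmouchi. The quantum query complexity of AC⁰. *Quantum Information and Computation*, 12(7–8):670–676, 2012.

[3] Aleksandrs Belovs. Learning-graph-based quantum algorithm for $k$-distinctness. In *53rd IEEE Symposium on Foundations of Computer Science (FOCS 2012)*, pages 207–216, 2012.

[4] Aleksandrs Belovs. Quantum algorithms for classical probability distributions. In *27th Annual European Symposium on Algorithms (ESA 2019)*, LIPIcs, volume 144, pages 16:1–16:11, 2019. arXiv:1904.02192.

[5] Aleksandrs Belovs and Duyal Yolcu. One-way ticket to Las Vegas and the quantum adversary. Preprint, arXiv:2301.02003, 2023.

[6] Clément L. Canonne, Robin Kothari, and Ryan O'Donnell. Uniformity testing when you have the source code. In *20th Conference on the Theory of Quantum Computation, Communication and Cryptography (TQC 2025)*, LIPIcs, volume 350, pages 7:1–7:20, 2025.

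[7] András Gilyén and Tongyang Li. Distributional property testing in a quantum world. In *11th Innovations in Theoretical Computer Science Conference (ITCS 2020)*, LIPIcs, volume 151, pages 25:1–25:19, 2020.

[8] Eli Goldin. On random purifications of isometries and channels. Preprint, arXiv:2611.04573, 2026.

[9] Jingquan Luo, Qisheng Wang, and Lvzhou Li. Succinct quantum testers for closeness and $k$-wise uniformity of probability distributions. *IEEE Transactions on Information Theory*, 70(7):5092–5103, 2024.

[10] Alexander A. Sherstov. Algorithmic polynomials. In *50th ACM Symposium on Theory of Computing (STOC 2018)*, 2018.

[11] Ewin Tang, John Wright, and Mark Zhandry. Conjugate queries can help. Preprint, arXiv:2510.07622, 2025.

[12] *The query complexity of uniformity testing with purified unitary access.* Manuscript produced with the automated research pipeline of Chenchua Liu and Hanyu Li.
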